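# Tight Noise and Complexity Bounds for Sharpness-Aware Minimization Algorithms using One Mini-Batch for Ascent and Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharpness-aware minimization (SAM) and gap guided SAM (GSAM) evaluate the descent gradient on the same mini-batch that chose the ascent direction. We determine what this reuse costs. First, we find the worst-case order of the search direction noise in every parameter, with no logarithmic or dimension-dependent factor. Second, we construct losses on which GSAM makes almost no progress, whatever the learning rate, until the batch size passes an explicit threshold. Let the $n$ individual losses be $L$-smooth, their mean be $\beta$-smooth, the gradient variance be at most $\sigma^2$, and the initial gap be at most $\Delta$. For a radius $\rho$ and a precision $\epsilon$ with $\beta\rho\lesssim\epsilon\le\sigma\le L\rho$, the best scheduler with nondecreasing batch sizes and learning rates at most $2/\beta$ needs
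$$\Theta\left(\frac{\beta\Delta}{\epsilon^2}\min\left\{n,\frac{L\rho\sigma}{\epsilon^2}\right\}\right)$$
stochastic gradients. For large $n$, this exceeds the cost of stochastic gradient descent (SGD) by a factor of order at least $L\rho/\sigma$, which can be arbitrarily large.

## 1. Introduction

A deep neural network is usually trained by minimizing an empirical loss $f_S=\frac1n\sum_{i\in[n]}f_i$, where $[n]:=\{1,\dots,n\}$. SAM (Foret et al., 2021) looks for flat minima of $f_S$. It moves a distance $\rho$ along a mini-batch gradient and descends along the gradient of the same mini-batch at the new point. GSAM (Zhuang et al., 2022) adds an orthogonal ascent step.

Harada and Iiduka (2024) analyzed GSAM with increasing batch sizes and decaying learning rates. They bounded its *search direction noise*, the deviation from the full-batch SAM direction. From this they obtained precision $\epsilon$ in $O(\epsilon^{-4})$ steps, provided that $\rho=O(\epsilon^4)$ and that the batch size $b$ either reaches $n$ or is $\Omega(\epsilon^{-4})$. By comparing upper bounds, they also suggested that SGD reduces the gradient norm faster than GSAM does. We ask how large the noise really is, how far these conditions can be relaxed, and whether GSAM is provably slower than SGD.

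**Contribution:** The answers depend on separating the smoothness $L$ of the $f_i$ from the smoothness $\beta$ of $f_S$. These can be far apart: for least squares with isotropic unit features in $\mathbb R^d$, we have $L/\beta=d$.

- We give matching upper and lower bounds on the noise (Theorems 1 and 2).
- We show that the best precision attainable with a constant batch size $b\le n/2$, over all learning rate schedulers, has order $\beta\rho+\min\{L\rho,\sqrt{L\rho\sigma},\sigma\sqrt n\}/\sqrt b$ (Theorems 3 and 4).
- We determine the gradient complexity of GSAM for $L\rho\ge\sigma$ and separate it from that of SGD (Theorem 5 and Table 1).

**Table 1.** Conditions for precision $\epsilon$. Batch sizes are capped at $n$. Rows (1)–(3) are from Si and Yun (2023, Theorem 4.6), Oikonomou and Loizou (2025, Theorem 3.7), and Harada and Iiduka (2024). Row (4) is standard (Ghadimi et al., 2016).

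| Algorithm | Radius | Batch size | Steps |
|---|---|---|---|
| (1) SAM | $O(\epsilon/L)$ | any | $O(\epsilon^{-4})$ |
| (2) Unified SAM | tuned to $\epsilon$ and $L$ | any | $O(\epsilon^{-4})$ |
| (3) GSAM | $O(\epsilon^4)$ | increasing to $n$, or $\Omega(\epsilon^{-4})$ | $O(\epsilon^{-4})$ |
| (4) SGD | $0$ | $O(\sigma^2/\epsilon^2)$ | $O(\beta\Delta/\epsilon^2)$ |
| (5) GSAM **[this paper]** | $\sigma/L\le\rho\lesssim\epsilon/\beta$ | $\Theta(L\rho\sigma/\epsilon^2)$ | $\Theta(\beta\Delta/\epsilon^2)$ |

**Related work:** Si and Yun (2023) showed that a constant radius leaves an error of order $L\rho$, using one smoothness constant for the $f_i$ and $f_S$. When ascent and descent use independent batches, their bound needs only the smoothness of $f_S$. Deterministic error floors also appear in Bartlett et al. (2023) and Adly and Le (2026). Andriushchenko and Flammarion (2022) distinguished shared from independent batches. Compagnoni et al. (2023) and Luo et al. (2025) described the drift caused by a shared batch through expansions in small $\rho$. We know of no earlier tight gradient complexity for mini-batch SAM.

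Our lower bound lets a gradient step encode the sample, an idea used for generalization lower bounds by Amir et al. (2021). Our upper bound resembles the second-moment bounds for stable algorithms (Bousquet and Elisseeff, 2002; Feldman and Vondrák, 2018), but a normalized gradient is not stable enough for those to give the right rate. We get around this by adapting the Fourier and sumset method of Halász (1977) and of inverse Littlewood–Offord theory (Nguyen and Vu, 2011). We then pair nearby vectors, as in Karmarkar and Karp (1982).

## 2. SAM problem and mini-batch GSAM

Throughout, $\|\cdot\|$ is the Euclidean norm and $\|X\|_{L^p}:=(\mathbb E\|X\|^p)^{1/p}$. The letters $C$ and $c$ denote positive absolute constants that may change between occurrences. Numbered constants are fixed.

### 2.1 SAM gradient and assumptions

Let $N(v):=v/\|v\|$ for $v\ne0$, and let $N(0)$ be any fixed vector of norm at most $1$. For a nonempty $B\subset[n]$, define
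$$f_B:=\frac1{|B|}\sum_{i\in B}f_i,\qquad g_B(x):=\nabla f_B(x),\qquad p_B(x):=\nabla f_B\big(x+\rho N(g_B(x))\big).$$
We identify $S$ with $[n]$. Thus $p_S$ is the SAM gradient, written $\nabla\hat f^{\mathrm{SAM}}_{S,\rho}$ by Harada and Iiduka. The goal is to make $\|p_S\|$ small. Note that $\|p_S-\nabla f_S\|\le\beta\rho$ under the following assumption.

**Assumption 2.1.** Let $n\ge2$, $\sigma,\Delta>0$, and $0<2\beta\le L$.

- **(A1)** Each $f_i\colon\mathbb R^d\to\mathbb R$ is twice differentiable and $L$-smooth, and $f_S$ is $\beta$-smooth.
- **(A2)** For all $x$, $\frac1n\sum_i\|\nabla f_i(x)-\nabla f_S(x)\|^2\le\sigma^2$.
- **(A3)** The batches $S_t$ are independent, and $S_t$ is a uniformly random subset of $[n]$ of size $b_t$.
- **(A4)** $f_S(x_0)-\inf f_S\le\Delta$.

The condition $2\beta\le L$ can always be met by doubling $L$. We do not assume bounded gradients. An *instance* is a choice of $d$, $f_1,\dots,f_n$, and $x_0$ satisfying these conditions. Put
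$$\nu_b:=\sqrt{\frac{n-b}{b(n-1)}},\qquad\text{so that}\qquad \frac{\nu_b^2}2\le\frac1b-\frac1n\le\nu_b^2\le\frac1b .$$
The sequence $\nu_b$ decreases from $\nu_1=1$ to $\nu_n=0$. The mean of $b$ vectors drawn without replacement has $\nu_b^2$ times the population variance.

### 2.2 Mini-batch GSAM algorithm

Let $g_{B\perp}$ be $g_B$ minus its projection onto the span of $p_B$. Then
$$\|g_{B\perp}\|\le\min\{\|g_B\|,\|p_B-g_B\|\}.\tag{1}$$

**Algorithm 1 (Mini-batch GSAM).** Given $\rho\ge0$ and $\alpha\in[-1,1]$, for $t=0,\dots,T-1$, set
$$x_{t+1}:=x_t-\eta_t\big(p_{S_t}(x_t)-\alpha\,g_{S_t\perp}(x_t)\big).$$

The case $\alpha=0$ is SAM, and the case $\rho=0$ is SGD. A *scheduler* is a deterministic finite sequence $(b_t,\eta_t)_{t<T}$ with $b_0\le b_1\le\dots\le n$ and $\eta_t\ge0$. This includes all the schedulers of Harada and Iiduka.

### 2.3 Search direction noise between GSAM and full-batch SAM

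The search direction noise is $\eta_t(\hat\omega+\alpha g_{S_t\perp})$, where $\hat\omega:=p_S(x)-p_B(x)$, with $x=x_t$ and $B=S_t$, is the part caused by sampling. For $\gamma=\|\nabla f_S(x)\|$, define
$$\vartheta:=\min\left\{1,\frac{\sigma\nu_b}{\gamma}\right\},\qquad W_b(\gamma):=\sigma\nu_b+\beta\rho\vartheta+\nu_b\min\{L\rho\vartheta,\sigma\sqrt n\},$$
with $\vartheta:=1$ if $\gamma=0$. The next two theorems are proved in Appendix A.

**Theorem 1 (Upper bound on the noise).** *Suppose that (A1) and (A2) hold, and let $B$ be a uniformly random subset of size $b<n$. Then $\|\hat\omega\|_{L^2}\le CW_b(\gamma)$ at every $x\in\mathbb R^d$.*

**Theorem 2 (Lower bound on the noise).** *For all $\rho,\gamma>0$ and $1\le b<n$, there are losses on $\mathbb R^{n+1}$ satisfying (A1) and (A2), and a point with $\|\nabla f_S(x)\|=\gamma$, at which $\|\hat\omega\|\ge cW_b(\gamma)$ for every batch of size $b$.*

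The three terms of $W_b$ are the usual gradient noise, the error in the ascent direction, and the cost of reusing the batch. Under (A1), the bound of Harada and Iiduka has order $\sigma/\sqrt b+nL\rho/b$, which never falls below $L\rho$. Theorem 1 shows that the part depending on $L$ is always $O(L\rho/\sqrt b)$. This holds even at stationary points, where the ascent direction is discontinuous.

### 2.4 Convergence analysis of GSAM

Define
$$\Lambda:=\min\{L\rho,\sqrt{L\rho\sigma},\sigma\sqrt n\},\qquad F_b:=\beta\rho+\Lambda\nu_b .$$
Sums and minima over $t$ run over $0\le t<T$. The remaining theorems are proved in Appendix B.

#### 2.4.1 Upper bound for increasing batch sizes and decaying learning rates

**Theorem 3 (Precision attained by GSAM).** *Suppose that Assumption 2.1 holds, $\eta_t\le1/(4\beta)$, and $\sum_t\eta_t>0$. Then*
$$\min_t\mathbb E\|p_S(x_t)\|^2\le C\,\frac{\Delta+\sum_t\eta_tF_{b_t}^2+\beta(\sigma^2+L^2\rho^2)\sum_t\eta_t^2\nu_{b_t}^2}{\sum_t\eta_t},\tag{2}$$
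$$\mathbb E\min_t\|p_S(x_t)\|^2\le C\left(F_{b_0}^2+\frac{\Delta+\beta\sigma^2\sum_t\eta_t^2\nu_{b_t}^2}{\sum_t\eta_t}\right).\tag{3}$$

Inequality (2) controls the criterion of Harada and Iiduka. It shows that $\rho=O(\epsilon/\beta)$, $T=O(\beta\Delta/\epsilon^2)$, and a batch size of order $(\sigma^2+L^2\rho^2)/\epsilon^2$ suffice.

With a constant learning rate and a batch size that increases to $n$, (2) gives precision $O(\beta\rho)$ as the last stage is lengthened. With a constant batch size and a cosine or linear learning rate starting at $\bar\eta=1/(4\beta\sqrt T)$, we have $\sum_t\eta_t\ge\bar\eta T/2$. The precision is then $CF_b+O(T^{-1/4})$.

#### 2.4.2 Lower bound for all schedulers

**Theorem 4 (Precision that GSAM cannot attain).** *There are absolute constants $c_0,c\in(0,1]$ such that the following hold for every $\rho>0$ and every scheduler.*

*(i) Let $\beta\rho\le\gamma\le\sqrt{\beta\Delta/8}$. Call a batch size $b$ small if $\gamma\le c_0\Lambda\nu_b$, and large otherwise. If*
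$$\sum_{t:\ b_t\text{ large}}\eta_t\le\frac{c\Delta}{\gamma^2},\tag{4}$$
*then there is an instance with $d=n+1$ and convex $f_S$ on which $\|p_S(x_t)\|=\|\nabla f_S(x_t)\|=\gamma$ for all $t\le T$ and all realizations of the batches.*

*(ii) There is an instance on which $\|p_S(x_t)\|\ge\beta\rho/2$ for all $t\le T$.*

Part (ii) is the familiar oscillation on a quadratic, included for completeness. Part (i) says that steps with small batches are wasted, whatever their number and learning rates. For SAM, a single instance works for all schedulers satisfying (4), and the iterate does not move at all during these steps.

Consider a constant batch size $b$, and let $\beta\Delta\ge8F_b^2$. If $c_0\Lambda\nu_b\ge\beta\rho$, apply (i) with $\gamma=c_0\Lambda\nu_b$. Otherwise, apply (ii). Together with Theorem 3, this shows that **the best worst-case precision over all learning rate schedulers is $\Theta(F_b)$**, under either criterion. In particular, cosine and linear decay reach the optimal order.

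## 3. Gradient complexity of GSAM and SGD

Fix $n,L,\beta,\sigma,\Delta,\rho$, and $\alpha$. Let $\mathcal N(\epsilon)$ be the least value of $\sum_tb_t$ over schedulers with $\eta_t\le2/\beta$ that achieve $\mathbb E\min_t\|p_S(x_t)\|\le\epsilon$ on every instance. Here $2/\beta$ is the usual stability limit of gradient descent.

**Theorem 5 (Gradient complexity of GSAM).** *There is an absolute constant $c_*>0$ such that, if $\beta\rho\le c_*\epsilon$, $\epsilon\le\sigma$, and $\epsilon^2\le c_*\beta\Delta$, then*
$$\mathcal N(\epsilon)\le C\,\frac{\beta\Delta}{\epsilon^2}\min\left\{n,\frac{\sigma(\sigma+L\rho)}{\epsilon^2}\right\}.\tag{5}$$
*If also $L\rho\ge\sigma$, then*
$$\mathcal N(\epsilon)\ge c\,\frac{\beta\Delta}{\epsilon^2}\min\left\{n,\frac{L\rho\sigma}{\epsilon^2}\right\},\tag{6}$$
*so the two bounds match.*

The condition on $\rho$ is optimal up to a constant, since no scheduler works when $\beta\rho>2\epsilon$ by Theorem 4(ii).

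Setting $\rho=0$ in (5) gives the standard guarantee for SGD. GSAM keeps this guarantee up to $\rho=\sigma/L$. Beyond that radius, its cost grows linearly in $\rho$ until it reaches the cost of the full-batch method. For example, take $\beta=\Delta=\sigma=1$, $\rho=c_*\epsilon$, $L=\epsilon^{-2}$, and $n\ge\epsilon^{-3}$. Then SGD needs $O(\epsilon^{-4})$ gradients, while optimally scheduled SAM and GSAM need $\Theta(\epsilon^{-5})$.

## 4. Conclusion

We determined the worst-case sampling noise of GSAM and the best precision attainable at each batch size. Reusing a batch creates an error that no decay of the learning rate can remove, although a larger batch can. When $L\rho\ge\sigma$, this error sets the necessary batch size at order $\min\{n,L\rho\sigma/\epsilon^2\}$, and it can make GSAM more expensive than SGD by an unbounded factor.

## Appendix A. Proofs of Theorems 1 and 2

The difficulty is that $N(g_B)$ is unstable when $g_B$ is small. For balanced $\pm1$ data, replacing one sample changes it with probability of order $b^{-1/2}$. Its root mean square sensitivity is then of order $b^{-1/4}$, whereas we need $b^{-1/2}$.

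We show that, if $g_B$ is small with appreciable probability, then the sample gradients form a few tight clusters. Swaps within a cluster are stable, and the cost of clustering is outweighed by the small probability of the event.

### A.1 Propositions

Let $\xi_1,\dots,\xi_m$ be independent uniform signs, and let
$$X:=\theta+\sum_{k\in[m]}\xi_kY_k$$
for fixed $\theta,Y_k\in\mathbb R^d$. We use the Khintchine–Kahane inequality in the form
$$\|X\|_{L^{16}}\le4\|X\|_{L^2}.\tag{7}$$
For a function $H$ of the signs, let $D_jH(\xi):=(H(\xi)-H(\xi^{(j)}))/2$, where $\xi^{(j)}$ is $\xi$ with its $j$th sign flipped. The first proposition is a standard estimate on the discrete cube.

**Proposition A.1.** *Let $H_1,\dots,H_m$ be vector-valued functions of $\xi$ with $\mathbb E\|H_k\|^2\le a_0$ and $\mathbb E\|D_jH_k\|^2\le a_j$ for all $j,k\in[m]$. Then*
$$\mathbb E\Big\|\sum_k\xi_kH_k\Big\|^2\le4m\sum_{j=0}^ma_j.$$

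*Proof:* Write $H_k=A_k+D_kH_k$, where $A_k$ is the average of $H_k$ over $\xi_k$. The Fourier–Walsh coefficient of $\sum_k\xi_kA_k$ at $I\subset[m]$ is $\sum_{k\in I}\hat H_k(I\setminus\{k\})$. Parseval's identity and the Cauchy–Schwarz inequality give
$$\mathbb E\Big\|\sum_k\xi_kA_k\Big\|^2\le\sum_k\sum_J(1+|J|)\|\hat H_k(J)\|^2=\sum_k\Big(\mathbb E\|H_k\|^2+\sum_j\mathbb E\|D_jH_k\|^2\Big)\le m\sum_{j=0}^ma_j.$$
The Cauchy–Schwarz inequality also gives $\mathbb E\|\sum_k\xi_kD_kH_k\|^2\le m\sum_{k=1}^ma_k$. Combining the two bounds proves the claim. ∎

For $I\subset[m]$, let $\operatorname{diam}I:=\max_{k,l\in I}\|Y_k-Y_l\|$. What matters in the next proposition is that the exponent $3/4$ is less than $1$ and that nothing depends on $d$.

**Proposition A.2.** *If $r>0$ and $\mathbb P(\|X\|\le r)\ge q>0$, then there is a partition $\mathcal P$ of $[m]$ such that*
$$\Big(\sum_{I\in\mathcal P}\sqrt{|I|}\Big)^2\le Km,\qquad\sum_{I\in\mathcal P}|I|(\operatorname{diam}I)^2\le Kr^2,\tag{8}$$
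*with $K=Cq^{-3/4}$.*

*Proof:* By scaling, take $r=1$. Let $w$ be a standard Gaussian vector in $\mathbb R^d$, and put
$$\Phi(w):=\sum_k\sin^2\langle w,Y_k\rangle,\qquad A:=\mathbb E_we^{-\Phi/2}\le1,\qquad\lambda:=\log(8/A).$$
Since $|\cos z|\le e^{-(\sin^2z)/2}$,
$$e^{-1/2}q\le\mathbb Ee^{-\|X\|^2/2}=\mathbb E_w\mathbb E_\xi e^{\mathrm i\langle w,X\rangle}\le\mathbb E_w\prod_k|\cos\langle w,Y_k\rangle|\le A.$$
Let $\mathbb E_*$ be expectation under the law with density $e^{-\Phi/2}/A\le1/A$ relative to the Gaussian law. Define $|y|_*:=(\mathbb E_*\sin^2\langle w,y\rangle)^{1/2}$. This function is even and subadditive. By Jensen's inequality,
$$\sum_k|Y_k|_*^2=\mathbb E_*\Phi\le2\log\mathbb E_*e^{\Phi/2}=2\log(1/A).\tag{9}$$

*Step 1: a packing bound.* Suppose that $y_1,\dots,y_M$ satisfy $|y_a|_*\le1/2$ and have pairwise Euclidean distances at least $\sqrt\lambda$. Then $\mathbb E_*\cos(2\langle w,y_a\rangle)\ge1/2$, so
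$$\frac{M^2}4\le\mathbb E_*\Big|\sum_ae^{2\mathrm i\langle w,y_a\rangle}\Big|^2\le\frac1A\sum_{a,a'}e^{-2\|y_a-y_{a'}\|^2}\le\frac MA+\frac{M^2}8.$$
Hence $M\le8/A$.

*Step 2: a better packing bound.* Let $s:=\lceil A^{-1/3}\rceil$ and $M_0:=8A^{-2/3}$, and let $j\ge1$ be an integer. Suppose that $y_1,\dots,y_M$, with $M\ge2$, satisfy $|y_a|_*\le1/(8js)$ and have pairwise distances at least $\sqrt\lambda/j$. Let $z$ be the difference of a closest pair, and consider the $Ms$ points
$$2js\,y_a+jl\,z\qquad(a\in[M],\ l=0,\dots,s-1).$$
By subadditivity, each has $|\cdot|_*\le1/4+1/4$. By the choice of $z$, their pairwise distances are at least $j\|z\|\ge\sqrt\lambda$. Step 1 gives $Ms\le8/A$, so $M\le M_0$.

By taking a maximal separated subset, we can therefore split any finite family of vectors with $|y|_*\le1/(8js)$ into at most $M_0$ parts of diameter at most $2\sqrt\lambda/j$.

*Step 3: the partition.* Put $\tau_k:=(|Y_k|_*^2+1/m)^{1/2}$. By (9), $\sum_k\tau_k^2\le2\lambda$. Make each index with $\tau_k>1/(8s)$ a singleton. The number of these is at most $\min\{m,128s^2\lambda\}\le Cs\sqrt{\lambda m}$.

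Assign every other index to the class $j\in\{1,2,4,\dots\}$ for which $1/(16js)<\tau_k\le1/(8js)$. Class $j$ has $m_j\le512j^2s^2\lambda$ members, and it is empty unless $8js\le\sqrt m$. Split each class as in Step 2. The parts of class $j$ contribute at most $\sqrt{M_0m_j}\le Cjs\sqrt{M_0\lambda}$ to $\sum_I\sqrt{|I|}$. Summing the geometric series gives
$$\sum_I\sqrt{|I|}\le C(s+\sqrt{M_0})\sqrt{\lambda m}.$$
If $k\in I$ is in class $j$, then $\operatorname{diam}I\le2\sqrt\lambda/j\le32s\sqrt\lambda\,\tau_k$. Hence $\sum_I|I|(\operatorname{diam}I)^2\le Cs^2\lambda^2$. Thus (8) holds with $K=CA^{-2/3}\lambda^2\le CA^{-3/4}\le Cq^{-3/4}$. ∎

**Proposition A.3.** *Suppose that (8) holds with $K\ge1$. Let $h_1,\dots,h_m$ be vector-valued, $(1/r)$-Lipschitz maps on $\mathbb R^d$ that are bounded in norm by $1$ and vanish outside a set $\Omega$. Then*
$$\mathbb E\Big\|\sum_k\xi_kh_k(X)\Big\|^2\le CKm\,\mathbb P(X\in\Omega)^{7/8}.$$

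*Proof:* With every $h_k$ evaluated at $X$, the sum equals $Z_1+Z_2$, where
$$Z_1:=\sum_{I\in\mathcal P}\frac1{|I|}\Big(\sum_{k\in I}\xi_k\Big)\Big(\sum_{k\in I}h_k\Big),\qquad Z_2:=\sum_{I\in\mathcal P}\frac1{|I|}\sum_{k,l\in I,\ k<l}(\xi_k-\xi_l)(h_k-h_l).$$
We have $\|Z_1\|\le\mathbf 1_{\{X\in\Omega\}}\sum_I|\sum_{k\in I}\xi_k|$. Hölder's and Minkowski's inequalities, (7), and (8) give $\mathbb E\|Z_1\|^2\le16Km\,\mathbb P(X\in\Omega)^{7/8}$.

To bound $Z_2$, choose a uniformly random maximum matching inside each $I$, independently of $\xi$, and let $\pi$ be their union. A given pair in $I$ is matched with probability $1/|I|$ or $1/(|I|-1)$, according to the parity of $|I|$. Hence $Z_2=\mathbb E_\pi Z_\pi$, where
$$Z_\pi:=\sum_{(k,l)\in\pi}a_{kl}(\xi_k-\xi_l)(h_k-h_l)(X)$$
for deterministic weights $a_{kl}\in[0,1]$. By Jensen's inequality, it suffices to bound $\mathbb E\|Z_\pi\|^2$ for fixed $\pi$.

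Condition on the unmatched signs and on $\xi_k+\xi_l$ for all $(k,l)\in\pi$. For the pairs with $\xi_k+\xi_l=0$, the signs $\xi_k$ remain independent and uniform. With sums over these pairs,
$$X=\theta'+\sum\xi_k(Y_k-Y_l),\qquad Z_\pi=\sum\xi_k\cdot2a_{kl}(h_k-h_l)(X),$$
where $\theta'$ is fixed by the conditioning.

Let $q'$ be the conditional probability that $X\in\Omega$. Each coefficient $2a_{kl}(h_k-h_l)$ is bounded by $4$, is $(4/r)$-Lipschitz, and vanishes outside $\Omega$. A flip changes it only if one of the two values of $X$ lies in $\Omega$, which has conditional probability at most $2q'$. Proposition A.1 therefore applies with $a_0=16q'$ and with $32q'\|Y_k-Y_l\|^2/r^2$ for the flip of the pair $(k,l)$. By (8), the conditional second moment of $Z_\pi$ is at most $CKmq'$. Averaging gives $\mathbb E\|Z_\pi\|^2\le CKm\,\mathbb P(X\in\Omega)$, which suffices. ∎

**Proposition A.4.** *Let $g\in\mathbb R^d$ and $v:=\mathbb E\|X-g\|^2$. Let $\phi_1,\dots,\phi_m$ be vector-valued, $1$-Lipschitz maps on the closed unit ball with $\phi_k(N(g))=0$. Then $Z:=\sum_k\xi_k\phi_k(N(X))$ satisfies*
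$$\mathbb E\|Z\|^2\le Cm\min\{1,v/\|g\|^2\},$$
*where the minimum is $1$ if $g=0$.*

*Proof:* Note that $\|\phi_k\|\le2$. Let $Q(r):=\mathbb P(\|X\|\le r)$. We first show that, for every $R>0$,
$$\mathbb E\big[\|Z\|^2\mathbf 1_{\{\|X\|\le R\}}\big]\le Cm\,Q(2R)^{1/8}.\tag{10}$$
On $\{X=0\}$, we have $Z=\sum_k\xi_k\phi_k(N(0))$. By Hölder's inequality and (7), this event contributes at most $CmQ(0)^{7/8}$.

The variable $\|X\|$ takes finitely many values $z\in(0,R]$. Give such a value the level $j\ge0$ for which $2^{-j-1}<Q(2z)\le2^{-j}$. For a nonempty level, let $r_j$ and $R_j$ be its smallest and largest values, and set
$$h_k(y):=\frac16\,\phi_k\Big(\frac y{\max\{\|y\|,r_j\}}\Big)\min\Big\{1,\Big(2-\frac{\|y\|}{R_j}\Big)_+\Big\}.$$
The argument of $\phi_k$ is the projection of $y/r_j$ onto the unit ball. Hence $h_k$ is bounded by $1$ and is $1/(2r_j)$-Lipschitz. It vanishes outside $\Omega:=\{\|y\|\le2R_j\}$, and $\mathbb P(X\in\Omega)\le2^{-j}$. On level $j$, we have $Z=6\sum_k\xi_kh_k(X)$.

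Apply Proposition A.2 with $r=2r_j$ and $q=2^{-j-1}$, and then Proposition A.3. Level $j$ contributes at most
$$Cm\,2^{3j/4}\,2^{-7j/8}=Cm\,2^{-j/8}.$$
Every nonempty level has $2^{-j}<2Q(2R)$, so summing over $j$ proves (10). Taking $R$ large gives $\mathbb E\|Z\|^2\le Cm$.

Now let $g\ne0$ and $R:=\|g\|/4$. Markov's inequality and (7), applied to $X-g$, give
$$Q(2R)\le\mathbb P(\|X-g\|\ge\|g\|/2)\le(64v/\|g\|^2)^8.$$
By (10), the event $\{\|X\|\le R\}$ contributes at most $Cmv/\|g\|^2$.

On its complement, $Z=\sum_k\xi_kH_k$ with $H_k:=\phi_k(X/\max\{\|X\|,R\})$. For all $\xi$, we have $\|H_k\|\le\|X-g\|/R$ and $\|D_jH_k\|\le\|Y_j\|/R$. Since $\sum_j\|Y_j\|^2\le v$, Proposition A.1 bounds this contribution by $8mv/R^2$. ∎

We now pass from signs to mini-batches. Fix $x$, let $\gamma:=\|\nabla f_S(x)\|$, and define
$$e_i:=\nabla f_i-\nabla f_S,\qquad e_B:=\nabla f_B-\nabla f_S,\qquad y_B:=x+\rho N(g_B(x)),\qquad\zeta_B:=e_B(y_B)-e_B(y_S).$$

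**Proposition A.5.** *Under (A1) and (A2), a uniformly random batch $B$ of size $b$ satisfies*
$$\|\zeta_B\|_{L^2}\le C\nu_b\min\{L\rho\vartheta,\sigma\sqrt n\}.$$

*Proof:* The case $b=n$ is trivial, so let $b<n$. Since $e_B=\sum_i(\mathbf 1_{\{i\in B\}}/b-1/n)e_i$, the Cauchy–Schwarz inequality gives $\|e_B(y)\|\le\nu_b\sigma\sqrt n$ for all $B$ and $y$. This proves the second bound.

For the first, let $\phi_i(u):=e_i(x+\rho u)-e_i(y_S)$. These maps are $2L\rho$-Lipschitz, sum to zero, and vanish at $N(\nabla f_S(x))$.

Let $m:=\min\{b,n-b\}$. Choose $m$ disjoint ordered pairs $(i_k,j_k)$ uniformly at random. Put $i_k$ in $B$ if $\xi_k=1$, and put $j_k$ in $B$ otherwise. If $b>n/2$, also put all unpaired indices in $B$. The resulting $B$ is uniform of size $b$.

Given the pairs, $g_B(x)$ has the form of $X$, with $Y_k=(\nabla f_{i_k}(x)-\nabla f_{j_k}(x))/(2b)$. Apply Proposition A.4 with $g=\nabla f_S(x)$ to
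$$Z:=\sum_k\xi_k(\phi_{i_k}-\phi_{j_k})\big(N(g_B(x))\big),$$
and average over the pairs. Since $\mathbb E\|g_B(x)-g\|^2\le\sigma^2\nu_b^2$, we obtain $\mathbb E\|Z\|^2\le Cm(L\rho\vartheta)^2$.

Given $B$, symmetry shows that the chosen member of each pair is uniform on $B$ and that the other member is uniform on $[n]\setminus B$. As $\sum_i\phi_i=0$,
$$\mathbb E[Z\mid B]=m\Big(1+\frac b{n-b}\Big)\zeta_B=\frac{mn}{n-b}\,\zeta_B.$$
Jensen's inequality and $(n-b)^2/(mn^2)\le(n-b)/(bn)\le\nu_b^2$ give the first bound. ∎

### A.2 Proof of Theorem 1

We have
$$-\hat\omega=e_B(y_S)+\big(\nabla f_S(y_B)-\nabla f_S(y_S)\big)+\zeta_B.$$
The first term has $L^2$ norm at most $\sigma\nu_b$, because $y_S$ does not depend on $B$. The second has $L^2$ norm at most $2\beta\rho\vartheta$. This is immediate for $\gamma=0$, and otherwise follows from $\|N(z)-N(g)\|\le2\min\{1,\|z-g\|/\|g\|\}$. Proposition A.5 bounds the third term. ∎

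### A.3 Losses whose ascent point identifies the batch

Fix a smooth $\chi\colon[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Define
$$\varphi[y_0,\delta,a](y):=\chi(\|y-y_0\|/\delta)\,\langle a,y-y_0\rangle.$$
This function has gradient $a$ within distance $\delta$ of $y_0$, and it vanishes beyond distance $2\delta$. For an absolute constant $C_1\ge1$, its gradient has norm at most $C_1\|a\|$ and its Hessian has operator norm at most $C_1\|a\|/\delta$.

Let $u_0,\dots,u_n$ be an orthonormal basis of $\mathbb R^{n+1}$. For $\gamma>0$ and nonempty $B\subset[n]$, put
$$\kappa:=\frac{\min\{\sigma,L\rho\}}{8C_1},\qquad v_B:=\frac1{|B|}\sum_{i\in B}u_i-\frac1n\sum_{i\in[n]}u_i,\qquad z_B:=\gamma u_0+\kappa v_B .$$
Note that $\|v_B\|^2=1/|B|-1/n$.

**Proposition A.6.** *Let $\rho>0$ and $1\le b<n$. For each $B$ with $1\le|B|\le b$, let $a_B\in\mathbb R^{n+1}$ satisfy $\|a_B\|\le a$, where*
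$$a\le\frac{\nu_b}{64C_1}\min\Big\{L\rho,\ \frac{L\rho\kappa\nu_b}\gamma,\ \sigma\sqrt n\Big\}.\tag{11}$$
*Then there are $\delta\in(0,\rho/4]$ and smooth, compactly supported $\psi_1,\dots,\psi_n$, with batch averages $\psi_B$, such that:*

*(a) $\sum_i\psi_i=0$, each $\psi_i$ is $(L/2)$-smooth, and $\frac1n\sum_i\|\nabla\psi_i\|^2\le\sigma^2$ everywhere;*

*(b) if $|B|\le b$ and $\|x\|\le\delta$, then $\nabla\psi_B(x)=\kappa v_B$ and $\nabla\psi_B(x+\rho N(z_B))=a_B$;*

*(c) if $|B|>b$, then $\|\nabla\psi_B\|\le C_1(\kappa\nu_{|B|}+a)$ everywhere.*

*Proof:* Let $\delta_B:=\rho\kappa/(8|B|\,\|z_B\|)$. Let $w_{iB}:=1$ for $i\in B$ and $w_{iB}:=-|B|/(n-|B|)$ for $i\notin B$. Define
$$\psi_i:=\varphi[0,\rho/4,\kappa v_{\{i\}}]+\sum_{1\le|B|\le b}w_{iB}\,\varphi[\rho N(z_B),\delta_B,a_B].$$
These functions sum to zero.

*The supporting balls are disjoint.* Since $|B|\,\|z_B\|\ge\kappa|B|\,\|v_B\|\ge\kappa/\sqrt2$, we have $2\delta_B<\rho/2$. Thus no outer ball meets the central ball of radius $\rho/2$.

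For $B\ne B'$, there exist $i\in B$ and $j\notin B$ with $\mathbf 1_{\{i\in B'\}}\le\mathbf 1_{\{j\in B'\}}$, since otherwise $B'=B$. Then
$$\langle\rho N(z_B)-\rho N(z_{B'}),\,u_i-u_j\rangle\ge8\delta_B.$$
The same holds with $B$ and $B'$ exchanged. The two centers are therefore at distance at least $4\sqrt2\max\{\delta_B,\delta_{B'}\}>2\delta_B+2\delta_{B'}$.

Property (b) follows with $\delta:=\min_B\delta_B$. Property (c) follows because the average of $w_{iB}$ over any batch larger than $B$ lies in $[-1,1]$.

*The bounds in (a) hold.* On the central ball, $\|\nabla\psi_i\|\le C_1\kappa\le\sigma$ and $\|\nabla^2\psi_i\|\le4C_1\kappa/\rho\le L/2$. On the ball of a batch $B$ of size $k\le b$, we use $\nu_k\ge\nu_b$ and (11) to obtain
$$\frac1n\sum_i\|\nabla\psi_i\|^2\le\frac k{n-k}C_1^2a^2\le\frac{2C_1^2a^2}{n\nu_b^2}\le\sigma^2.$$
Since $|w_{iB}|\le n/(n-k)$, $nk/(n-k)\le2/\nu_k^2$, and $\|z_B\|\le\gamma+\kappa\nu_k$, we also obtain
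$$\|\nabla^2\psi_i\|\le\frac n{n-k}\cdot\frac{C_1a}{\delta_B}\le\frac{16C_1a}{\rho\nu_b}\Big(1+\frac\gamma{\kappa\nu_b}\Big)\le\frac L2.\qquad∎$$

### A.4 Proof of Theorem 2

Take $x=0$. First consider
$$f_i(y):=\frac\beta2\|y\|^2+\langle\gamma u_0+\sigma v_{\{i\}},y\rangle.$$
Here $p_S(0)$ is parallel to $u_0$. With $s:=\sigma\|v_B\|\ge\sigma\nu_b/\sqrt2$, the component of $p_B(0)$ orthogonal to $u_0$ has norm
$$s+\frac{\beta\rho s}{\sqrt{\gamma^2+s^2}}\ge\frac{\sigma\nu_b+\beta\rho\vartheta}2.$$
If $L\rho\le\sigma$, the third term of $W_b(\gamma)$ is at most $\sigma\nu_b$, and the theorem follows.

If $L\rho>\sigma$, then $\kappa=\sigma/(8C_1)$. Consider also $f_i:=\gamma\langle u_0,\cdot\rangle+\psi_i$, where Proposition A.6 is applied with $a_B=au_0$ and equality in (11). By (b), every batch of size $b$ has
$$\|\hat\omega\|=a\ge c\nu_b\min\{L\rho\vartheta,\sigma\sqrt n\}.$$
One of the two examples thus has noise at least $cW_b(\gamma)$. ∎

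## Appendix B. Proofs of Theorems 3, 4, and 5

### B.1 Proof of Theorem 3

Fix $x$ and $b$, and let $\gamma:=\|\nabla f_S(x)\|$. The update is $x^+=x-\eta(g_B+r_B)$, where $r_B:=p_B-g_B-\alpha g_{B\perp}$. By (1), $\|r_B\|\le2\|p_B-g_B\|$. Moreover,
$$p_B-g_B=\big(\nabla f_S(y_B)-\nabla f_S(x)\big)+\big(e_B(y_S)-e_B(x)\big)+\zeta_B.$$
The first term has norm at most $\beta\rho$. The second is a sample mean of fixed vectors that sum to zero, so its $L^2$ norm is at most $2\nu_b\min\{\sigma,L\rho\}\le2\Lambda\nu_b$.

For the third term we use Proposition A.5. If $\Lambda$ equals $L\rho$ or $\sigma\sqrt n$, then $\min\{L\rho\vartheta,\sigma\sqrt n\}\le\Lambda$. Otherwise $\Lambda^2=L\rho\sigma$, and so $\gamma L\rho\vartheta\le\Lambda^2\nu_b$. In both cases, $\bar r:=\|r_B\|_{L^2}$ satisfies
$$\gamma\bar r\le C(\gamma F_b+F_b^2),\qquad\bar r\le CF_b+CL\rho\nu_b\mathbf 1_{\{\gamma<\Lambda\nu_b\}}.$$
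The $\beta$-smoothness of $f_S$ gives
$$\mathbb Ef_S(x^+)\le f_S(x)-\eta\gamma^2+\eta\gamma\bar r+\beta\eta^2(\gamma^2+\sigma^2\nu_b^2+\bar r^2).$$
Using $\gamma\bar r\le\gamma^2/4+CF_b^2$ and $\beta\eta\le1/4$, we obtain
$$\frac\eta2\gamma^2\le f_S(x)-\mathbb Ef_S(x^+)+C\eta F_b^2+C\beta\eta^2\nu_b^2\big(\sigma^2+L^2\rho^2\mathbf 1_{\{\gamma<\Lambda\nu_b\}}\big).\tag{12}$$
Let $\gamma_t:=\|\nabla f_S(x_t)\|$. Summing the expectations of (12) over $t$, and using $\|p_S(x_t)\|\le\gamma_t+\beta\rho$, proves (2).

For (3), let $\tau$ be the first $t$ with $\gamma_t<\Lambda\nu_{b_0}$, capped at $T$. The event $\{t<\tau\}$ is determined before $S_t$ is drawn. On this event the indicator in (12) vanishes, because $\nu_{b_t}\le\nu_{b_0}$. Multiplying (12) by $\mathbf 1_{\{t<\tau\}}$ and summing gives
$$\mathbb E\sum_{t<\tau}\eta_t\gamma_t^2\le C\Big(\Delta+F_{b_0}^2\sum_t\eta_t+\beta\sigma^2\sum_t\eta_t^2\nu_{b_t}^2\Big).$$
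Whether $\tau<T$ or $\tau=T$, we have
$$\min_t\gamma_t^2\le\Lambda^2\nu_{b_0}^2+\frac{\sum_{t<\tau}\eta_t\gamma_t^2}{\sum_t\eta_t}.$$
These two inequalities prove (3). ∎

### B.2 Proof of Theorem 4

(i) Let $R:=\Delta/(2\gamma)$. The hypotheses on $\gamma$ give $\rho\le R/4$. Choose a smooth function $U$ on $\mathbb R$ with $0\le U''\le\beta$, with $U'=\gamma$ on $[-R,\infty)$, and with $U'=0$ on $(-\infty,-R-2\gamma/\beta]$. Let $f_S(x):=U(\langle u_0,x\rangle)$ and $x_0:=0$. Then $f_S$ is convex and $\beta$-smooth, its gradient is $\gamma u_0$ on $\{\|x\|\le R\}$, and
$$f_S(0)-\inf f_S\le\gamma R+2\gamma^2/\beta\le\Delta.$$

If no batch size is small, take $f_i:=f_S$. Otherwise, let $b<n$ be the largest small size. Since $\gamma\le c_0\Lambda\nu_b$ and $\Lambda^2\le8C_1L\rho\kappa$, condition (11) holds with $a=\gamma$ once $c_0$ is a small enough absolute constant. Put
$$a_B:=\mu z_B-\gamma u_0 .$$
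For all sufficiently small $\mu>0$,
$$\|a_B\|^2=(1-\mu)^2\gamma^2+\mu^2\kappa^2\|v_B\|^2\le\gamma^2.$$
The radius $\delta$ in Proposition A.6 does not depend on the $a_B$, so we may also require $\mu(\gamma+\kappa)\sum_t\eta_t\le\delta$. Set $f_i:=f_S+\psi_i$. By (a) and $\beta\le L/2$, this is an instance.

*Steps with small batches.* These come first, because $b_t$ is nondecreasing. If $\|x\|\le\delta$ and $|B|\le b$, then (b) gives
$$g_B(x)=z_B,\qquad p_B(x)=\mu z_B,\qquad g_{B\perp}(x)=0.$$
Step $t$ therefore has length at most $\eta_t\mu(\gamma+\kappa)$. By induction, $\|x_t\|\le\delta\le\rho/4$ throughout this phase. When $\alpha=0$, we may take $\mu=0$. The iterate then stays at $0$, and the instance does not depend on the scheduler.

*Steps with large batches.* If $|B|$ is large, then $\kappa\nu_{|B|}\le\Lambda\nu_{|B|}<\gamma/c_0$. By (c), or trivially if $f_i=f_S$, we have $\|\nabla f_B\|\le C\gamma$ everywhere. By (1), step $t$ has length at most $C\gamma\eta_t$. If $c$ in (4) is small enough, these steps have total length at most $R/2$.

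Thus $\|x_t\|+\rho\le5\rho/4+R/2\le R$ for all $t\le T$. It follows that $p_S(x_t)=\nabla f_S(x_t)=\gamma u_0$.

(ii) Choose $\beta'\in[\beta/2,\beta]$ with $\eta_t\beta'\ne1$ for all $t$, and let $f_i(x):=\beta'x^2/2$ on $\mathbb R$. At $x\ne0$, the orthogonal component vanishes and the update is
$$x\mapsto(1-\eta_t\beta')x-\eta_t\beta'\rho\operatorname{sign}x.$$
Every point has at most two nonzero preimages. Hence only finitely many $x_0$ reach $0$ within $T$ steps. Choose any other $x_0$ that satisfies (A4). Then $|p_S(x_t)|=\beta'(|x_t|+\rho)\ge\beta\rho/2$ for all $t\le T$. ∎

### B.3 Proof of Theorem 5

For (5), take
$$\eta_t=\frac1{4\beta},\qquad b_t=b:=\min\Big\{n,\Big\lceil\frac{C_2\sigma(\sigma+L\rho)}{\epsilon^2}\Big\rceil\Big\},\qquad T=\Big\lceil\frac{C_2\beta\Delta}{\epsilon^2}\Big\rceil.$$
Since $\Lambda^2\le L\rho\sigma$, the right side of (3) is at most
$$C\big(\beta^2\rho^2+\sigma(\sigma+L\rho)\nu_b^2+\beta\Delta/T\big).$$
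This is at most $\epsilon^2$ if $C_2$ is large and $c_*$ is small. Jensen's inequality then gives (5).

For (6), put $\gamma:=2\epsilon$, which satisfies the hypotheses of Theorem 4(i) when $c_*\le1/32$. Let $b^\star$ be the smallest large batch size. It exists because $\nu_n=0$. Then
$$\frac1{b^\star}-\frac1n\le\nu_{b^\star}^2<\frac{4\epsilon^2}{c_0^2\Lambda^2}.$$
Using $\epsilon\le\sigma\le L\rho$, we conclude that
$$b^\star\ge c\min\Big\{n,\frac{\Lambda^2}{\epsilon^2}\Big\}=c\min\Big\{n,\frac{L\rho\sigma}{\epsilon^2}\Big\}.$$
A scheduler that attains precision $\epsilon$ on every instance must violate (4). Since $\eta_t\le2/\beta$, it takes at least $c\beta\Delta/\epsilon^2$ steps with $b_t\ge b^\star$. This proves (6). ∎

## Appendix C. Limitations

**Theoretical limitations.** The separation from SGD requires $L/\beta\gg\sigma/\epsilon$. If $L$ and $\beta$ are comparable, (5) shows that GSAM keeps the guarantee of SGD up to a constant. We do not prove a lower bound matching (5) when $L\rho<\sigma$.

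Theorem 5 concerns the best iterate. Its lower bound also holds for the stronger criterion $\min_t\mathbb E\|p_S(x_t)\|\le\epsilon$. For that criterion, however, (2) gives $L^2\rho^2$ in place of $L\rho\sigma$, and we leave this gap open. We treat $|\alpha|\le1$, a common smoothness bound $L$, and deterministic schedulers with nondecreasing batch sizes.

**Empirical limitations.** The lower bounds are worst-case statements, and the main construction uses nonconvex individual losses in dimension $n+1$. We have not measured the reuse error in neural networks, and the results say nothing about test error.
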